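# Minimax Rates and Optimal Sparsity of Thresholded Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Xiang, Guo and Zhou introduced thresholded spectral algorithms and proved that they produce sparse approximations, at rates slower than the minimax rate. We determine the optimal trade-off between sparsity and accuracy for these algorithms. Under the original assumptions they attain the minimax rate, with no logarithm of the sample size and no restriction from the qualification of the filter. This is the case $q=2$ of a theorem on regularity classes of $\ell^q$ type. On each class both the learning rate and the number of empirical features are of optimal order. For $q<2$ and a spectrum of Weyl type, the rate is faster by a power of the sample size than that of every estimator linear in the outputs, including the classical spectral algorithms. The marginal distribution is unknown, and no condition is imposed on the eigenfunctions.

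**Key words and phrases.** Learning theory; thresholded spectral algorithm; empirical feature; sparsity; minimax rate.

**AMS Subject Classification Numbers.** 68T05, 62G08, 41A25.

## 1 Introduction and Main Results

Let $X$ be a compact metric space, $Y=[-M,M]$, and $\rho$ a probability measure on $X\times Y$ with marginal $\rho_X$. From an independent sample $\mathbf z=\{(x_l,y_l)\}_{l=1}^m$ we wish to learn the regression function
$$f_\rho(x)=\int_Y y\,d\rho(y|x),$$
the error being measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$. We work in the reproducing kernel Hilbert space $(\mathcal H_K,\langle\cdot,\cdot\rangle,\|\cdot\|_K)$ of a Mercer kernel $K$, and write $K_x=K(x,\cdot)$ and $\kappa=\max\{1,\sup_x\sqrt{K(x,x)}\}$.

The classical spectral algorithms [2] are well understood. Minimax rates were obtained for regularized least squares in [4] and for filters of sufficient qualification in [3, 7, 12]. They were extended to regression functions outside $\mathcal H_K$ in [21]. For linear regression, a recent comparison [17] shows that spectral cut-off dominates all monotone filters. All these algorithms are linear in the outputs.

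Nonlinear methods can do better. When an orthonormal basis is known, thresholding beats every linear method on bodies of $\ell^q$ type with $q<2$ [9]. For thresholding and $\ell^1$ regularization in learning theory see [16, 1]. In our problem the relevant basis depends on the unknown $\rho_X$ and must be replaced by empirical features. Sparse schemes built on these features were analyzed in the $\mathcal H_K$ norm in [11, 10]. The canonical thresholding family of Silin and Fan [18] contains the scheme of [11], for which they bound the in-sample error. Their random design results concern a differently scaled threshold, which carries a logarithmic factor. The work closest to ours is that of Guo, Xiang, Guo and Zhou [13], whose algorithm we now recall.

**Definition 1.1 (Filter function).** *A family $g_\lambda:[0,\kappa^2]\to\mathbb R$, $0<\lambda\le\kappa^2$, is a filter function of qualification $\nu_g\ge\frac12$ if there are constants $b\geq1$ and $c_\nu$ such that, for $0<\sigma\le\kappa^2$ and $0<\nu\le\nu_g$,*
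$$|g_\lambda(\sigma)|\le b/\lambda,\qquad|\sigma g_\lambda(\sigma)|\le b,\qquad|1-\sigma g_\lambda(\sigma)|\sigma^\nu\le c_\nu\lambda^\nu.\tag{1}$$
*We also admit $\lambda=0$, with $g_0(\sigma)=1/\sigma$ for $\sigma>0$ and $g_0(0)=0$.*

Define two operators on $\mathcal H_K$ by $L_Kf=\int_Xf(x)K_x\,d\rho_X$ and $L_K^{\mathbf x}f=\frac1m\sum_lf(x_l)K_{x_l}$. Their normalized eigenpairs, with nonincreasing eigenvalues, are $(\lambda_i,\phi_i)$ and $(\lambda_i^{\mathbf x},\phi_i^{\mathbf x})$. The empirical features $\phi_i^{\mathbf x}$ are chosen as an orthonormal basis of $\mathcal H_K$ depending measurably on $\mathbf x=(x_l)_{l=1}^m$ alone.

**Definition 1.2 (Thresholded spectral algorithm [13]).** *For $\gamma>0$ let $G_\gamma(t)=\operatorname{sgn}(t)\max\{|t|-\gamma/2,0\}$. With $f_\rho^{\mathbf z}=\frac1m\sum_ly_lK_{x_l}$, the output function is*
$$f_{\mathbf z}=\sum_ic_i\phi_i^{\mathbf x},\qquad c_i=g_\lambda(\lambda_i^{\mathbf x})\,G_\gamma(\langle f_\rho^{\mathbf z},\phi_i^{\mathbf x}\rangle).\tag{2}$$
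*The number of nonzero $c_i$ is denoted by $s(\mathbf z)$.*

For $\lambda=0$ this is the scheme of [11]. The analysis in [13] rests on the regularity condition
$$f_\rho=L_K^ru_\rho,\qquad u_\rho\in\mathcal H_K,\tag{3}$$
where for $r>0$ we take $u_\rho$ orthogonal to the null space of $L_K$, and on the decay condition
$$D_1i^{-\alpha}\le\lambda_i\le D_2i^{-\alpha},\qquad i\in\mathbb N,\tag{4}$$
with $\alpha>1$ and $D_1>0$. For $0<r\le\nu_g$, Theorem 1.5 of [13] states that the coefficients vanish beyond the index $m^{1/(\alpha\max\{2,2r+1\})}+1$. It bounds the error by a power of $\log(6m/\delta)$ times $m^{-\theta_0}$, with confidence $1-\delta$, where
$$\theta_0=\frac{\alpha(2r+1)-1}{2\alpha\max\{2,2r+1\}}.\tag{5}$$

We improve this theorem and extend it to a scale of conditions whose weakest member is (3). A sample need not separate eigenfunctions with nearly equal eigenvalues, so we group the spectrum into bands.

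**Definition 1.3 (Regularity of $\ell^q$ type).** *Let $r>0$ and $0<q\le2$. For $n\in\mathbb N$ put $\sigma_n=\kappa^2n^{-1/r}$ and $\mathcal B_n=(\sigma_{n+1},\sigma_n]$, and let $\mathcal B_0=\emptyset$. Let $Q_n$ be the spectral projection of $L_K$ for $\mathcal B_n$, and $\mu_n$ the number of $j$ with $\lambda_j\in\mathcal B_{n-1}\cup\mathcal B_n\cup\mathcal B_{n+1}$. We consider the condition*
$$f_\rho=L_K^ru_\rho,\qquad\|u_\rho\|_{r,q}:=\Big(\sum_n\mu_n^{1-q/2}\|Q_nu_\rho\|_K^q\Big)^{1/q}\le R.\tag{6}$$

We always have $\|u_\rho\|_K\le\|u_\rho\|_{r,q}$, with equality for $q=2$. Thus (6) with $q=2$ is just (3). If $\{\mu_n\}$ is bounded, then $\|u_\rho\|_{r,q}$ is equivalent to the ordinary $\ell^q$ norm of $\{\langle u_\rho,\phi_j\rangle\}_j$.

Throughout, $0<\delta<1$ and $\Lambda=\log(6/\delta)$. The letters $C,c$ denote positive constants that depend only on $\kappa,M,R,r,q$, the constants in the eigenvalue conditions, and those of the filter.

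**Theorem 1.4.** *Assume (6) with $r>0$ and $\frac1{r+1}\le q\le2$, and the upper bound in (4). Put*
$$\omega=\alpha(2r+1)+\frac2q,\qquad\nu=\min\Big\{\nu_g,r+\frac12\Big\}.$$
*For a real number $1\le p\le m^{1/\omega}$, choose*
$$\gamma=p^{-\frac{\omega+\alpha}2},\qquad0\le\lambda\le p^{-\frac{\omega-1}{2\nu}}.\tag{7}$$
*Then with confidence at least $1-\delta$,*
$$s(\mathbf z)\le C\Lambda^2p,\qquad c_i=0\quad\text{for all }i>C\Lambda^2p^{1+\frac1{\alpha q(r+1)}},\tag{8}$$
*and*
$$\|f_{\mathbf z}-f_\rho\|_\rho\le C\Lambda^{5/2}p^{-\frac{\omega-1}2},\qquad\|f_{\mathbf z}-f_\rho\|_K\le C\Lambda^2p^{-\alpha r}.\tag{9}$$
*In particular, $p=m^{1/\omega}$ gives*
$$s(\mathbf z)\le C\Lambda^2m^{\frac1\omega},\qquad\|f_{\mathbf z}-f_\rho\|_\rho\le C\Lambda^{5/2}m^{-\frac12+\frac1{2\omega}}.$$

**Remark 1.5.** Let $q=2$ and $A=\alpha(2r+1)$. The index $\frac12-\frac1{2(A+1)}$ exceeds $\theta_0$ for all $r>0$ and $\alpha>1$. For $r\ge\frac12$, the exponent $\frac1{A+1}(1+\frac1{A+\alpha})$ of the last nonzero index is also smaller than the exponent $1/A$ of [13].

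For $r<\frac12$ one may wish to keep that index of order at most $m^{1/(2\alpha)}$, as in [13]. If this forces a smaller $p$, then (9) gives the rate index $\frac1{4\alpha}(A-\frac A{A+\alpha+1})$, which still exceeds $\theta_0$.

Every $\lambda\in[0,1/m]$ satisfies (7), whatever the filter. Hence thresholded regularized least squares does not saturate. With $\lambda=0$, the scheme of [11] attains the $\mathcal H_K$ rate $m^{-\alpha r/(A+1)}$, which is the minimax rate of [3].

For $q=2$ the same learning rate is known for spectral cut-off [3, 7]. For $q<2$, Theorem 1.4 goes beyond what linear methods can achieve, as the next theorem shows. Call an estimator *linear* if it has the form $\sum_ly_lw_l$ with $w_l\in L^2_{\rho_X}$ independent of the outputs. The $w_l$ may depend on $\mathbf x$, on $\rho_X$ and on all parameters of the class.

**Theorem 1.6.** *Fix $K$ and $\rho_X$ satisfying (4), and let $r,q,\omega$ be as in Theorem 1.4. Let $\mathcal P$ be the set of probability measures on $X\times Y$ with marginal $\rho_X$ that satisfy (6).*

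*(a) For every estimator $\hat f$ there is $\rho\in\mathcal P$ such that $\|\hat f-f_\rho\|_\rho\ge c\,m^{-\frac12+\frac1{2\omega}}$ with probability at least $\frac18$.*

*(b) Let $B\ge1$. For all sufficiently large $m$ and every integer $1\le s\le Bm^{1/\omega}$, there is $\rho\in\mathcal P$ for which the following holds with probability at least $\frac12$. Every linear combination $g$ of at most $s$ empirical features with $\|g\|_K\le B$ satisfies $\|g-f_\rho\|_\rho\ge c\,s^{-\frac{\omega-1}2}$.*

*(c) Suppose that, for some $0<\zeta\le1$ and $D_3>0$,*
$$\mu_n\le D_3j^{1-\zeta}\quad\text{whenever }\lambda_j\in\mathcal B_n.\tag{10}$$
*Then every linear estimator satisfies*
$$\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho\|_\rho^2\ge c\,m^{-1+\frac1{\omega'}},\qquad\omega'=\omega-\zeta\Big(\frac2q-1\Big).$$

**Remark 1.7.** By (a), the rate of Theorem 1.4 is minimax for every pair $(K,\rho_X)$ satisfying (4). Since (9) bounds $\|f_{\mathbf z}\|_K$, part (b) shows that the relation between $s(\mathbf z)$ and the $L^2_{\rho_X}$ error is optimal over the whole range of $p$. The parameters (7) do not depend on $\delta$, so integrating the tail bound gives $\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le Cm^{-1+1/\omega}$ for $p=m^{1/\omega}$. For $q<2$ this is smaller than the bound in (c) by a power of $m$. We make no optimality claim for $q<\frac1{r+1}$.

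**Remark 1.8.** Suppose that $\lambda_j=Dj^{-\alpha}(1+O(j^{-\zeta_0}))$ with $0<\zeta_0\le1$. Then
$$\#\{j:\lambda_j>\sigma\}=(D/\sigma)^{1/\alpha}+O(\sigma^{-(1-\zeta_0)/\alpha}).$$
Evaluating at $\sigma_{n+2}$ and $\sigma_{n-1}$, and using $n\asymp j^{\alpha r}$ for $\lambda_j\in\mathcal B_n$, gives (10) with $\zeta=\min\{\zeta_0,\alpha r\}$. By the Weyl law [14], this applies with $\zeta_0=1/d$ to the Sobolev kernels of $(I-\Delta)^{-t}$, $t>d/2$, on a closed Riemannian $d$-manifold with its uniform measure.

For $K(x,x')=\min\{x,x'\}$ and the uniform measure on $[0,1]$ we have $\alpha=2$ and $\zeta_0=1$. Take $r=\frac12$ and $q=1$. Then [13] gives the rate $m^{-3/8}$, up to logarithms, with $m^{1/4}$ features, and no linear estimator beats $m^{-2/5}$. Theorem 1.4 gives $m^{-5/12}$ with $O(m^{1/6})$ features.

The parameters $r,q,\alpha$ need not be known. We use hold-out validation as in [5], with an added penalty for the number of features. Fix $\lambda\in[0,1/m]$, write $f_{\mathbf z,\gamma}$ and $s_\gamma(\mathbf z)$ to display the threshold, and let $\pi$ be truncation to $[-M,M]$. Given a second independent sample $\{(x_l',y_l')\}_{l=1}^m$, let $\hat\gamma$ minimize
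$$\sum_{l=1}^m\big(\pi f_{\mathbf z,\gamma}(x_l')-y_l'\big)^2+s_\gamma(\mathbf z)\qquad\text{over }\ \Gamma=\{2^{-k}:k\in\mathbb Z,\ 0\le k\le\log_2m\}.$$

**Corollary 1.9.** *Under the assumptions of Theorem 1.4, with confidence at least $1-2\delta$,*
$$s_{\hat\gamma}(\mathbf z)\le C\Lambda^5m^{\frac1\omega},\qquad\|\pi f_{\mathbf z,\hat\gamma}-f_\rho\|_\rho\le C\Lambda^{5/2}m^{-\frac12+\frac1{2\omega}}.$$

For exponentially decaying eigenvalues, Theorem 1.7 of [13] gives the rate $m^{-\min\{r,1/2\}}(\log m)^{r+5/2}$. Our analysis improves this as well.

**Theorem 1.10.** *Assume $\|f_\rho\|_K\le R$ and $\lambda_i\le D_2\beta^{-i}$ with $\beta>1$. Choose $\gamma=\sqrt{\log(2m)}/m$ and $0\le\lambda\le\log(2m)/m$. Then with confidence at least $1-\delta$, we have $c_i=0$ for all $i>C\Lambda^2\log(2m)$, and*
$$\|f_{\mathbf z}-f_\rho\|_\rho\le C\Lambda^{5/2}\sqrt{\frac{\log(2m)}m}.$$

Section 2 decomposes the error and bounds the parts due to the filter and the noise. Section 3 contains the main step, a localization of each spectral band among the empirical features, and uses it to bound the thresholding error. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

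## 2 Error Decomposition

In this section we assume (3) with $r\ge0$ and $\|u_\rho\|_K\le R$, so that $\|f_\rho\|_K\le\kappa^{2r}R$. Write
$$\|f\|_{\mathbf x}^2=\frac1m\sum_lf(x_l)^2=\sum_i\lambda_i^{\mathbf x}\langle f,\phi_i^{\mathbf x}\rangle^2.$$
Let $P_\sigma$ and $P_\sigma^{\mathbf x}$ be the spectral projections of $L_K$ and $L_K^{\mathbf x}$ for $[0,\sigma]$, and put
$$\mathcal N(\sigma)=\sum_i\min\{1,\lambda_i/\sigma\},\qquad\mathcal N_{\mathbf x}(\sigma)=\sum_i\min\{1,\lambda_i^{\mathbf x}/\sigma\}.$$
At most $\mathcal N_{\mathbf x}(\sigma)$ indices satisfy $\lambda_i^{\mathbf x}\ge\sigma$.

### 2.1 Representation and decomposition for sparsity and error

Put $a_i=\langle f_\rho,\phi_i^{\mathbf x}\rangle$ and $h_i=\lambda_i^{\mathbf x}g_\lambda(\lambda_i^{\mathbf x})$. If $\lambda_i^{\mathbf x}=0$, then $\phi_i^{\mathbf x}$ vanishes on the sample and $c_i=0$. For the remaining indices, of which there are at most $m$,
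$$\langle f_\rho^{\mathbf z},\phi_i^{\mathbf x}\rangle=\lambda_i^{\mathbf x}a_i+\sqrt{\frac{\lambda_i^{\mathbf x}}m}\,\xi_i,\qquad\xi_i=\sum_{l=1}^m\frac{\phi_i^{\mathbf x}(x_l)}{\sqrt{m\lambda_i^{\mathbf x}}}\big(y_l-f_\rho(x_l)\big).\tag{11}$$
Let $\mathcal V$ be the set of these indices with $\sqrt{\lambda_i^{\mathbf x}/m}\,|\xi_i|>\gamma/4$. Define the thresholding error $I_1$, the filter error $I_2$ and the noise errors $I_3,I_4$ by
$$I_1^2=\sum_{\lambda_i^{\mathbf x}>0}\min\Big\{\lambda_i^{\mathbf x}a_i^2,\frac{\gamma^2}{\lambda_i^{\mathbf x}}\Big\},\qquad I_2^2=\sum_i(1-h_i)^2\lambda_i^{\mathbf x}a_i^2,$$
$$I_3^2=\sum_{i\in\mathcal V}\frac{\xi_i^2}m,\qquad I_4^2=\sum_{i\in\mathcal V}\frac{\xi_i^2}{m\lambda_i^{\mathbf x}}.$$
The following is a version of the usual coordinatewise bound for soft thresholding [9].

**Proposition 2.1.** *For every $\tau>0$,*
$$s(\mathbf z)\le|\mathcal V|+\mathcal N_{\mathbf x}(\tau)+16\tau I_1^2/\gamma^2,\tag{12}$$
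$$\|f_{\mathbf z}-f_\rho\|_{\mathbf x}\le bI_1+I_2+bI_3,\tag{13}$$
$$\|f_{\mathbf z}-f_\rho\|_K\le\tau^{-1/2}(bI_1+I_2)+(2b+1)\|P_\tau^{\mathbf x}f_\rho\|_K+bI_4.\tag{14}$$

*Proof.* If $c_i\ne0$ and $i\notin\mathcal V$, then $\lambda_i^{\mathbf x}|a_i|>\gamma/4$. If also $\lambda_i^{\mathbf x}\le\tau$, this index contributes at least $\gamma^2/(16\tau)$ to $I_1^2$. This proves (12).

For real $v,t$ we have
$$|G_\gamma(v+t)-v|\le\min\{|v|,\gamma\}+|t|\mathbf 1_{\{|t|>\gamma/2\}}.$$
Indeed, if $v\ge0$ and $|t|\le\gamma/2$, then $G_\gamma(v+t)$ lies between $\max\{v-\gamma,0\}$ and $v$. The other cases follow because $G_\gamma$ is odd and 1-Lipschitz. By (11) and $|h_i|\le b$, for $\lambda_i^{\mathbf x}>0$,
$$|c_i-a_i|\le b\min\Big\{|a_i|,\frac\gamma{\lambda_i^{\mathbf x}}\Big\}+|1-h_i||a_i|+\frac{b|\xi_i|}{\sqrt{m\lambda_i^{\mathbf x}}}\mathbf 1_{\{i\in\mathcal V\}}.$$
Multiplying by $\sqrt{\lambda_i^{\mathbf x}}$ and taking $\ell^2$ norms gives (13). For (14), multiply the first two terms by $\sqrt{\lambda_i^{\mathbf x}/\tau}$ when $\lambda_i^{\mathbf x}>\tau$, and bound their sum by $(2b+1)|a_i|$ otherwise. The latter bound also covers $\lambda_i^{\mathbf x}=0$. □

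### 2.2 Analysis of the empirical integral operator

Denote
$$\eta=12\kappa\sqrt{\frac{\log(6m/\delta)}m},\qquad\mathcal D(\sigma)=2\mathcal N(\sigma)+\frac{\eta^2}\sigma.$$
We use the following Bernstein inequality [19, Theorem 7.7.1], in the manner of [7]. Let $W_l$ be independent centered symmetric matrices with $\|W_l\|\le L$ and $\sum_l\mathbb EW_l^2\preceq V$. Then for $t\ge\|V\|^{1/2}+L/3$,
$$\mathbb P\Big\{\Big\|\sum_lW_l\Big\|\ge t\Big\}\le\frac{8\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$

**Lemma 2.2.** *There is a set $U\subset X^m$ of measure at least $1-\delta/2$ such that, for $\mathbf x\in U$,*
$$\big\|(L_K+\sigma I)^{-1/2}(L_K^{\mathbf x}-L_K)(L_K+\sigma I)^{-1/2}\big\|\le\frac\eta{2\sqrt\sigma},\qquad\eta^2\le\sigma\le\kappa^2,\tag{15}$$
$$\mathcal N_{\mathbf x}(\sigma)\le\mathcal D(\sigma),\qquad\sigma>0.\tag{16}$$

*Proof.* Fix $\sigma=4^k\eta^2\le\kappa^2$ with an integer $k\ge0$. There are at most $m$ such values. The operator in (15) is the sum of
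$$W_l=\tfrac1m(v_l\otimes v_l-\mathbb E\,v_l\otimes v_l),\qquad v_l=(L_K+\sigma I)^{-1/2}K_{x_l}.$$
With $L=\kappa^2/(m\sigma)$ we have $\|W_l\|\le L$ and $\sum_l\mathbb EW_l^2\preceq L\,L_K(L_K+\sigma I)^{-1}$. Raise the top eigenvalue of the last operator to $L$ and call the result $V$. Then $\|V\|=L$ and $\operatorname{Tr}V/\|V\|\le1+\kappa^2/\sigma\le2m$.

Take $t=\eta/(4\sqrt\sigma)\le\frac14$. Since $t^2=9L\log(6m/\delta)$, this value is admissible, and the norm exceeds $t$ with probability at most $16m(\delta/6m)^4$. Here the matrix inequality is applied to compressions onto increasing finite spans of eigenfunctions of $L_K$, whose norms increase to the full norm. The total failure probability is at most $\delta/81$. The left side of (15) is nonincreasing in $\sigma$, so (15) follows for all $\sigma\in[\eta^2,\kappa^2]$.

For $0\le k<m$, the function $\psi_k(x)=K(x,x)-\sum_{j\le k}\phi_j(x)^2$ takes values in $[0,\kappa^2]$ and has mean $\sum_{j>k}\lambda_j$. Thus $\mathbb Ee^{\psi_k/\kappa^2}\le e^{2\mathbb E\psi_k/\kappa^2}$. Ky Fan's maximum principle and Markov's inequality show that, outside a set of measure $\delta/6$,
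$$\sum_{i>k}\lambda_i^{\mathbf x}\le\frac1m\sum_l\psi_k(x_l)\le2\sum_{j>k}\lambda_j+\eta^2,\qquad0\le k<m.$$
For $k\ge m$ the left side is zero. Taking $k=\#\{j:\lambda_j>\sigma\}$ gives (16). □

The next lemma compares the two operators. The proof of (19), like that of Lemma 3.1 below, uses the Sylvester equation method of Davis and Kahan [6] with the weighted bound (15). For other relative perturbation bounds see [15].

**Lemma 2.3.** *For $\mathbf x\in U$,*
$$L_K+\sigma I\preceq2(L_K^{\mathbf x}+\sigma I),\qquad\eta^2\le\sigma\le\kappa^2,\tag{17}$$
$$\big|\|f\|_{\mathbf x}-\|f\|_\rho\big|\le\eta\|f\|_K\quad(f\in\mathcal H_K),\qquad\big|\sqrt{\lambda_i^{\mathbf x}}-\sqrt{\lambda_i}\big|\le\eta\quad(i\in\mathbb N),\tag{18}$$
$$\|P_\sigma^{\mathbf x}(I-P_{2\sigma})\|\le2\eta/\sqrt\sigma,\qquad\sigma>0.\tag{19}$$

*Proof.* The right side of (15) is at most $\frac12$, which gives (17).

For (18) we may assume $\eta\le\kappa$ and $\|f\|_K=1$. Apply (15) with $\sigma=\max\{\|f\|_\rho^2,\eta^2\}$ to get
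$$\big|\|f\|_{\mathbf x}^2-\|f\|_\rho^2\big|\le\eta\max\{\|f\|_\rho,\eta\}.$$
This implies the first inequality. The second follows from the first by the min-max principle.

Inequality (19) is trivial unless $\eta^2\le\sigma\le\kappa^2$. In that range put $T=P_\sigma^{\mathbf x}(I-P_{2\sigma})$ and $S=L_K^{-1}(I-P_{2\sigma})$. Then
$$T=L_K^{\mathbf x}TS+P_\sigma^{\mathbf x}(L_K-L_K^{\mathbf x})S.$$
The first term has norm at most $\|T\|/2$. We have $\|P_\sigma^{\mathbf x}(L_K+\sigma I)^{1/2}\|\le2\sqrt\sigma$ by (17), and $\|(L_K+\sigma I)^{1/2}S\|\le\sigma^{-1/2}$. So by (15) the second term has norm at most $\eta/\sqrt\sigma$. □

It follows from (19) and (3) that, for $\mathbf x\in U$ and $\sigma>0$,
$$\|P_\sigma^{\mathbf x}f_\rho\|_K\le\|P_{2\sigma}f_\rho\|_K+\frac{C\eta}{\sqrt\sigma}\le C\Big(\sigma^r+\frac\eta{\sqrt\sigma}\Big).\tag{20}$$

### 2.3 Analysis of the filter and noise errors

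**Proposition 2.4.** *For $\mathbf x\in U$ and $\nu=\min\{\nu_g,r+\frac12\}$, we have $I_2\le C(\lambda^\nu+\eta)$.*

*Proof.* If $\lambda=0$ then $I_2=0$. Otherwise put $t=2\nu-1\in[0,2r]$. By (1),
$$(1-h_i)^2\lambda_i^{\mathbf x}\le C\lambda^{2\nu}\max\{\lambda_i^{\mathbf x},\lambda\}^{-t}.$$
This settles the case $t=0$. For $t>0$, the first inequality in (20) gives
$$\begin{aligned}\sum_i\frac{a_i^2}{\max\{\lambda_i^{\mathbf x},\lambda\}^t}&=\int_\lambda^\infty t\sigma^{-t-1}\|P_\sigma^{\mathbf x}f_\rho\|_K^2\,d\sigma\\&\le2^{t+1}\sum_{\lambda_j>0}\lambda_j^{2r-t}\langle u_\rho,\phi_j\rangle^2+C\eta^2\lambda^{-t-1}\le C(1+\eta^2\lambda^{-2\nu}).\end{aligned}$$
Multiplying by $C\lambda^{2\nu}$ gives the claim. □

We do not require the threshold to remove all the noise. Instead we count the coordinates in which the noise is large, and this avoids a factor $\log m$.

**Proposition 2.5.** *Let $0<\tau\le m\gamma^2$. Conditionally on $\mathbf x$, with probability at least $1-\delta/2$,*
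$$\max_i\frac{|\xi_i|}{\sqrt m}\le M\eta,\quad|\mathcal V|\le C\Lambda\mathcal N_{\mathbf x}(\tau),\quad I_3^2\le\frac{C\Lambda^2\mathcal N_{\mathbf x}(\tau)}m,\quad I_4^2\le\frac{C\Lambda^3\mathcal N_{\mathbf x}(\tau)}{m\tau}.$$

*Proof.* The weights defining $\xi_i$ in (11) form a unit vector. Hoeffding's inequality gives $\mathbb P\{|\xi_i|>t\mid\mathbf x\}\le2e^{-t^2/(2M^2)}$. By a union bound, the first assertion fails with probability at most $\delta/3$.

Put $Z_i=1+16\xi_i^2$ and $w_i=\min\{1,\lambda_i^{\mathbf x}/\tau\}$. The tail bound shows that the conditional $L^k$ norm of $Z_i$ is at most $Ck$ for $k\ge1$. By Minkowski's inequality, $\sum_iw_iZ_i^3$ has $L^\Lambda$ norm at most $C\Lambda^3\mathcal N_{\mathbf x}(\tau)$. Markov's inequality, followed by Hölder's inequality, shows that with probability at least $1-e^{-\Lambda}=1-\delta/6$,
$$\sum_iw_iZ_i^k\le C\Lambda^k\mathcal N_{\mathbf x}(\tau),\qquad k=1,2,3.$$
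For $i\in\mathcal V$ we have $16\xi_i^2>m\gamma^2/\lambda_i^{\mathbf x}\ge\tau/\lambda_i^{\mathbf x}$. Hence $w_iZ_i\ge1$ and $\tau/\lambda_i^{\mathbf x}\le Z_i$. The three sums therefore dominate $|\mathcal V|$, $mI_3^2$ and $m\tau I_4^2$ respectively. □

## 3 Analysis of the Thresholding Error

Now let $r>0$. Condition (6) concerns the eigenfunctions of $L_K$, while $I_1$ is computed from the empirical features. The following lemma connects them. Up to a small remainder, a function in the $n$-th band is carried by at most $\mu_n$ empirical features. No spectral gap is needed.

**Lemma 3.1.** *Let $\mathbf x\in U$ and $n\in\mathbb N$. There is a set $E_n$ of at most $\mu_n$ indices such that $\lambda_i^{\mathbf x}\ge3^{-1/r}\sigma_n$ for $i\in E_n$, and*
$$\Big(\sum_{i\notin E_n}\lambda_i^{\mathbf x}\langle f,\phi_i^{\mathbf x}\rangle^2\Big)^{1/2}\le Cn\eta\|f\|_K\qquad\text{for all }f\text{ in the range of }Q_n.$$

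*Proof.* Put $\sigma=\sigma_n$ and $w=(\sigma_{n+1}-\sigma_{n+2})/2\le\sigma$. By the mean value theorem, $\sigma/w\le2r\,3^{1+1/r}n$. It is therefore enough to obtain the bound $5\eta(\sigma/w)\|f\|_K$.

If $w<4\eta\sqrt\sigma$, take $E_n=\emptyset$. By (18),
$$\|f\|_{\mathbf x}\le(\sqrt\sigma+\eta)\|f\|_K\le5\eta(\sigma/w)\|f\|_K.$$

Suppose now that $w\ge4\eta\sqrt\sigma$, so that $\eta\le\sqrt\sigma/4$. Take
$$E_n=\{i:\operatorname{dist}(\lambda_i^{\mathbf x},\mathcal B_n)<w\}.$$
For $i\in E_n$ we have $3^{-1/r}\sigma\le\sigma_{n+2}<\lambda_i^{\mathbf x}<2\sigma$. By (18),
$$|\lambda_i^{\mathbf x}-\lambda_i|\le\eta\big(2\sqrt{\lambda_i^{\mathbf x}}+\eta\big)\le4\eta\sqrt\sigma\le w.$$
Thus $\operatorname{dist}(\lambda_i,\mathcal B_n)<2w$. The lengths of the bands decrease with $n$, the length of $\mathcal B_{n+1}$ is $2w$, and $\lambda_i\le\sigma_1$. So $\lambda_i\in\mathcal B_{n-1}\cup\mathcal B_n\cup\mathcal B_{n+1}$, which proves $|E_n|\le\mu_n$.

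Let $t_0$ be the midpoint of $\mathcal B_n$ and $d$ its half-length. Let $\Pi$ be the orthogonal projection onto the closed span of $\{\phi_i^{\mathbf x}:i\notin E_n\}$, and put
$$T=(L_K^{\mathbf x})^{1/2}\Pi Q_n,\qquad S=(L_K^{\mathbf x}-t_0I)^{-1}\Pi.$$
The inverse is taken on the range of $\Pi$, and $\|S\|\le1/(d+w)$. We have to bound $\|T\|$. Writing $L_K^{\mathbf x}-t_0I=(L_K-t_0I)+(L_K^{\mathbf x}-L_K)$ gives
$$T=ST(L_K-t_0I)Q_n+S(L_K^{\mathbf x})^{1/2}(L_K^{\mathbf x}-L_K)Q_n.$$
The first term has norm at most $\frac d{d+w}\|T\|$. For the second, (17) yields
$$\big\|S(L_K^{\mathbf x})^{1/2}(L_K+\sigma I)^{1/2}\big\|\le\sqrt2\sup_{t\ge0,\ |t-t_0|\ge d+w}\frac{t+\sigma}{|t-t_0|}\le\sqrt2\Big(1+\frac{2\sigma}{d+w}\Big).$$
Also $\|(L_K+\sigma I)^{1/2}Q_n\|\le\sqrt{2\sigma}$. By (15), the second term has norm at most $\eta(1+\frac{2\sigma}{d+w})$. Since $d+w\le\sigma$, we conclude that
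$$\|T\|\le\eta\,\frac{d+w+2\sigma}w\le\frac{3\eta\sigma}w.\qquad\square$$

The factor $n$ in Lemma 3.1 is cancelled exactly by the regularity condition, since $n\sigma_n^r=\kappa^{2r}$. This is the reason for our choice of bands. Write $v_n=\|Q_nu_\rho\|_K$.

**Proposition 3.2.** *Assume (3) with $r>0$ and $\|u_\rho\|_K\le R$. Let $\mathbf x\in U$, $\tau>0$ and $\mathcal T=\{n:\sigma_n\le\tau\}$. For every finite set $\mathcal S\subset\mathcal T$,*
$$I_1^2\le C\bigg\{\frac{\gamma^2}\tau\mathcal D(\tau)+\sum_{n\in\mathcal S}\frac{\gamma^2\mu_n}{\sigma_n}+\sum_{n\in\mathcal T\setminus\mathcal S}\sigma_n^{2r+1}v_n^2+\eta^2\Big(1+\sum_{n\in\mathcal S}v_n\Big)^2\bigg\}.\tag{21}$$

*Proof.* Put $\tau'=2^{-1-1/r}\tau$ and $E=\{i:\lambda_i^{\mathbf x}>\tau'\}\cup\bigcup_{n\in\mathcal S}E_n$. Define a seminorm by $|f|_*^2=\sum_{i\notin E}\lambda_i^{\mathbf x}\langle f,\phi_i^{\mathbf x}\rangle^2$. Then
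$$I_1^2\le\sum_{i\in E}\frac{\gamma^2}{\lambda_i^{\mathbf x}}+|f_\rho|_*^2.$$
By (16), the inequality $\mathcal D(\tau')\le(\tau/\tau')\mathcal D(\tau)$, and Lemma 3.1, the sum over $E$ is bounded by the first two terms of (21).

Next decompose
$$f_\rho=f_1+f_2+\sum_{n\in\mathcal S}Q_nf_\rho,\qquad f_1=\sum_{n\notin\mathcal T}Q_nf_\rho,\qquad f_2=\sum_{n\in\mathcal T\setminus\mathcal S}Q_nf_\rho.$$
For $n\notin\mathcal T$ we have $\sigma_{n+1}\ge2^{-1/r}\sigma_n>2\tau'$. Hence $P_{2\tau'}f_1=0$, and (19) gives
$$|f_1|_*\le\sqrt{\tau'}\,\|P_{\tau'}^{\mathbf x}f_1\|_K\le2\eta\|f_\rho\|_K.$$
By (18),
$$|f_2|_*\le\|f_2\|_{\mathbf x}\le\Big(\sum_{n\in\mathcal T\setminus\mathcal S}\sigma_n^{2r+1}v_n^2\Big)^{1/2}+\eta\|f_\rho\|_K.$$
Finally, for $n\in\mathcal S$, Lemma 3.1 gives $|Q_nf_\rho|_*\le Cn\eta\,\sigma_n^rv_n\le C\eta v_n$. The triangle inequality now yields (21). □

## 4 Proof of the Main Results

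We first collect the estimates of Section 2 in a general theorem, valid for any spectrum. We then apply it to polynomial and exponential decay.

**Theorem 4.1.** *Assume (3) with $r\ge0$ and $\|u_\rho\|_K\le R$. Let $0\le\lambda\le\kappa^2$, $0<\tau\le m\gamma^2$ and $\nu=\min\{\nu_g,r+\frac12\}$. With confidence at least $1-\delta$, we have $\mathbf x\in U$ and*
$$s(\mathbf z)\le C\big(\Lambda\mathcal D(\tau)+\tau I_1^2/\gamma^2\big),\tag{22}$$
$$c_i=0\quad\text{for all }i>\mathcal D(\sigma_*),\qquad\sigma_*=c\min\{\gamma^{\frac1{r+1}},\gamma^2/\eta^2\},\tag{23}$$
$$\|f_{\mathbf z}-f_\rho\|_\rho\le C\Big(I_1+\lambda^\nu+\eta+\Lambda\big(1+\eta\sqrt{\Lambda/\tau}\big)\sqrt{\mathcal D(\tau)/m}\Big),\tag{24}$$
$$\|f_{\mathbf z}-f_\rho\|_K\le C\tau^r+\frac C{\sqrt\tau}\Big(I_1+\lambda^\nu+\eta+\Lambda^{3/2}\sqrt{\mathcal D(\tau)/m}\Big).\tag{25}$$

*Proof.* We work on the event where $\mathbf x\in U$ and the bounds of Proposition 2.5 hold. It has probability at least $1-\delta$. Bound (22) follows from (12) and (16). Bound (25) follows from (14), (20) and Proposition 2.4.

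Letting the free parameter in (14) tend to infinity gives $\|f_{\mathbf z}-f_\rho\|_K\le C+bI_4$. Hence, by (18) and (13),
$$\|f_{\mathbf z}-f_\rho\|_\rho\le bI_1+I_2+bI_3+\eta(C+bI_4),$$
which yields (24).

Suppose that $c_i\ne0$. By (11), and by (20) with $\sigma=\lambda_i^{\mathbf x}$,
$$\frac\gamma2<\lambda_i^{\mathbf x}|a_i|+M\eta\sqrt{\lambda_i^{\mathbf x}}\le C\Big((\lambda_i^{\mathbf x})^{r+1}+\eta\sqrt{\lambda_i^{\mathbf x}}\Big).$$
So $\lambda_i^{\mathbf x}\ge\sigma_*$, and $i\le\mathcal N_{\mathbf x}(\sigma_*)\le\mathcal D(\sigma_*)$. □

*Proof of Theorem 1.4.* Take $\tau=p^{-\alpha}$ and put $\varepsilon=p^{-(\omega-1)/2}$. By (7) and $p^\omega\le m$,
$$\frac{\gamma^2}\tau=\frac{\varepsilon^2}p\ge\frac1m,\qquad\gamma^{-q}\tau^{q(r+1)}=p,\qquad\lambda^\nu\le\varepsilon.\tag{26}$$
In particular Theorem 4.1 applies. For each fixed $t\in[0,\omega)$ we have $(1+\log m)/m\le C_tm^{-t/\omega}$, and therefore
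$$\eta^2\le C_t\Lambda p^{-t}.\tag{27}$$
The upper bound in (4) gives
$$\mathcal N(\sigma)\le\int_0^\infty\min\{1,D_2x^{-\alpha}/\sigma\}\,dx\le C\sigma^{-1/\alpha}.$$
Using (27) with $t=\omega-1$ and $t=\alpha$, we obtain
$$\eta^2\le C\Lambda\varepsilon^2,\qquad\eta^2\le C\Lambda\tau,\qquad\mathcal D(\tau)\le C\Lambda p.\tag{28}$$

We claim that
$$I_1^2\le C\Lambda\varepsilon^2.\tag{29}$$
The first term in (21) obeys this bound by (26) and (28). If $q=2$, take $\mathcal S=\emptyset$. The remaining terms are then at most $R^2\tau^{2r+1}+\eta^2=R^2\varepsilon^2+\eta^2$, and (29) follows.

If $q<2$, take $\mathcal S=\{n\in\mathcal T:\sigma_n^{2r+1}v_n^2>\gamma^2\mu_n/\sigma_n\}$. We use $\min\{x,y\}\le x^{q/2}y^{1-q/2}$, the condition $q(r+1)\ge1$, and (26). The two middle terms of (21) add up to
$$\begin{aligned}\sum_{n\in\mathcal T}\min\Big\{\sigma_n^{2r+1}v_n^2,\frac{\gamma^2\mu_n}{\sigma_n}\Big\}&\le\gamma^{2-q}\sum_{n\in\mathcal T}\sigma_n^{q(r+1)-1}\mu_n^{1-q/2}v_n^q\\&\le R^q\gamma^{2-q}\tau^{q(r+1)-1}=R^q\varepsilon^2.\end{aligned}$$
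Each $n\in\mathcal S$ has $v_n>0$, hence $\mu_n\ge1$, and so contributes at least $\gamma^2/\tau=\varepsilon^2/p$ to the left side. Thus $|\mathcal S|\le R^qp$. Since $\sum_nv_n^q\le R^q$, it follows that
$$\sum_{n\in\mathcal S}v_n\le Cp^\chi,\qquad\chi=\max\{0,1-1/q\}<\tfrac12.$$
By (27) with $t=\omega-1+2\chi<\omega$, the last term of (21) is at most $C\Lambda\varepsilon^2$. This proves (29).

Insert (26), (28) and (29) into (22), (24) and (25). We get
$$s(\mathbf z)\le C\Lambda^2p,\qquad\|f_{\mathbf z}-f_\rho\|_\rho\le C\Lambda^{5/2}\varepsilon,\qquad\|f_{\mathbf z}-f_\rho\|_K\le C\tau^r+C\Lambda^2\varepsilon/\sqrt\tau.$$
As $\varepsilon/\sqrt\tau=p^{-\alpha r-\frac1q+\frac12}\le p^{-\alpha r}$, we have proved (9) and the first part of (8).

Finally let $t=\alpha+\frac1{q(r+1)}\in(\alpha,\omega)$, so that $\gamma^{1/(r+1)}=p^{-t}$. Applying (27) with the exponent $\omega+\alpha-t$ gives $\gamma^2/\eta^2\ge cp^{-t}/\Lambda$. Hence $\sigma_*\ge cp^{-t}/\Lambda$. By (27) with the exponent $t$,
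$$\mathcal D(\sigma_*)\le C(\Lambda p^t)^{1/\alpha}+C\Lambda p^t\eta^2\le C\Lambda^2p^{t/\alpha}.$$
Together with (23), this is the second part of (8). □

*Proof of Corollary 1.9.* The number $\gamma^*=m^{-(\omega+\alpha)/(2\omega)}$ lies in $[1/m,1]$, so some $\gamma'\in\Gamma$ lies in $[\gamma^*,2\gamma^*)$. It has the form (7) with $\max\{1,m^{1/\omega}/2\}\le p\le m^{1/\omega}$. Write $\mathcal E_\gamma=\|\pi f_{\mathbf z,\gamma}-f_\rho\|_\rho^2$. Truncation does not increase the error, so Theorem 1.4 gives, with confidence $1-\delta$,
$$m\mathcal E_{\gamma'}+s_{\gamma'}(\mathbf z)\le C\Lambda^5m^{1/\omega}.$$

Given $\mathbf z$, the variable $W_\gamma=(\pi f_{\mathbf z,\gamma}(x)-y)^2-(f_\rho(x)-y)^2$ satisfies $|W_\gamma|\le4M^2$, $\mathbb EW_\gamma=\mathcal E_\gamma$ and $\mathbb EW_\gamma^2\le16M^2\mathcal E_\gamma$. By the scalar Bernstein inequality and a union bound, with confidence $1-\delta$,
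$$\Big|\sum_lW_\gamma(x_l',y_l')-m\mathcal E_\gamma\Big|\le\frac m2\mathcal E_\gamma+C\log\frac{2|\Gamma|}\delta,\qquad\gamma\in\Gamma.$$
The definition of $\hat\gamma$ then gives
$$\frac m2\mathcal E_{\hat\gamma}+s_{\hat\gamma}(\mathbf z)\le\frac{3m}2\mathcal E_{\gamma'}+s_{\gamma'}(\mathbf z)+C\log\frac{2|\Gamma|}\delta\le C\Lambda^5m^{1/\omega}.\qquad\square$$

*Proof of Theorem 1.10.* Apply Theorem 4.1 with $r=0$, $\nu=\frac12$ and $\tau=m\gamma^2=\log(2m)/m$. Exponential decay gives $\mathcal N(\sigma)\le C\log(2+1/\sigma)$. Also $\eta^2\le C\Lambda\tau$. Hence $\mathcal D(\tau)\le C\Lambda\log(2m)$.

Splitting the sum defining $I_1$ at $\lambda_i^{\mathbf x}=\tau$, we find
$$I_1^2\le\tau\|f_\rho\|_K^2+\frac{\gamma^2}\tau\mathcal D(\tau)\le C\Lambda\tau.$$
The error bound now follows from (24). Moreover $\sigma_*\ge c/(m\Lambda)$, so $\mathcal D(\sigma_*)\le C\Lambda^2\log(2m)$, and (23) gives the sparsity. □

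## 5 Proof of the Lower Bounds

Let $e_j=\phi_j/\sqrt{\lambda_j}$. These functions are orthonormal in $L^2_{\rho_X}$, whose inner product is written $\langle\cdot,\cdot\rangle_\rho$. Call $f$ *admissible* if it satisfies (6) and $\kappa\|f\|_K\le M/2$. For such $f$, let $\rho_f\in\mathcal P$ be the measure under which, given $x$, we have $y=\pm M$ with probabilities $\frac12(1\pm f(x)/M)$. These probabilities lie in $[\frac14,\frac34]$, and the regression function of $\rho_f$ is $f$.

**Lemma 5.1.** *If $c_1>0$ is small enough, then for every $k\in\mathbb N$ and $\epsilon\in\{-1,1\}^k$ the following function is admissible:*
$$f_\epsilon=a\sum_{j\le k}\epsilon_je_j,\qquad a=c_1k^{-\omega/2}.$$

*Proof.* We have $f_\epsilon=L_K^ru$ with $|\langle u,\phi_j\rangle|\le a\lambda_k^{-r-1/2}\le Cc_1k^{-1/q}$. Let $\lambda_k\in\mathcal B_N$. Then $\|Q_nu\|_K\le Cc_1k^{-1/q}\sqrt{\mu_n}$ for $n\le N$, and $Q_nu=0$ for $n>N$. Since $\sigma_{N+2}\ge3^{-1/r}\lambda_k$, condition (4) gives
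$$\sum_{n\le N}\mu_n\le3\,\#\{j:\lambda_j>3^{-1/r}\lambda_k\}\le Ck.$$
Hence $\|u\|_{r,q}\le Cc_1$, and $\|f_\epsilon\|_K\le\kappa^{2r}\|u\|_{r,q}\le Cc_1$. □

*Proof of Theorem 1.6.* In (a) and (b), $\epsilon$ is uniformly distributed on $\{-1,1\}^k$. A lower bound on a probability averaged over $\epsilon$ then holds for at least one $\epsilon$.

(a) We use Assouad's method [20]. Take $k=\lceil m^{1/\omega}\rceil$. The Kullback–Leibler divergence between Bernoulli laws with parameters $t,t'\in[\frac14,\frac34]$ is at most $\frac{16}3(t-t')^2$. If $\epsilon$ and $\epsilon'$ differ in one coordinate, the divergence between the two laws of $\mathbf z$ is therefore at most $16ma^2/(3M^2)$. This is at most $\frac12$ when $c_1$ is small. By Pinsker's inequality, the total variation distance is then at most $\frac12$.

Let $\hat\epsilon_j\in\{-1,1\}$ be the sign of $\langle\hat f,e_j\rangle_\rho$, and let $H$ be the number of $j\le k$ with $\hat\epsilon_j\ne\epsilon_j$. Each sign is wrong with probability at least $\frac14$, so $\mathbb EH\ge k/4$. As $H\le k$, we get $\mathbb P\{H\ge k/8\}\ge\frac18$. On this event,
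$$\|\hat f-f_\epsilon\|_\rho^2\ge a^2k/8\ge c\,m^{-1+1/\omega}.$$

(b) We adapt the hypercube argument for orthonormal bases in [8]. Take $k=48^2s$, and use Lemma 2.2 with $\delta=\frac12$, so that $U$ has measure at least $\frac34$. Since $k\le48^2Bm^{1/\omega}$, for large $m$ we have, uniformly in $s$,
$$\eta\le\sqrt{\lambda_k},\qquad\eta(B+M)\le a\sqrt k/4.$$

Let $\mathbf x\in U$. By (18), $\|f\|_{\mathbf x}\le2\|f\|_\rho$ on the span of $e_1,\dots,e_k$. So the matrix with entries $T_{ij}=\sqrt{\lambda_i^{\mathbf x}}\langle e_j,\phi_i^{\mathbf x}\rangle$, $j\le k$, has norm at most 2. Its rows $T_i$ satisfy $|T_i|^2\le4$ and $\sum_i|T_i|^2\le4k$. Put
$$t_i=\sqrt{\lambda_i^{\mathbf x}}\langle f_\epsilon,\phi_i^{\mathbf x}\rangle=a\sum_jT_{ij}\epsilon_j.$$
Then $\mathbb E_\epsilon\sum_it_i^4\le3a^4\sum_i|T_i|^4\le48a^4k$. By Markov's inequality, with probability at least $\frac34\cdot\frac23=\frac12$ we have both $\mathbf x\in U$ and $\sum_it_i^4\le144a^4k$.

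On this event, every set $J$ of at most $s$ indices satisfies $\sum_{i\in J}t_i^2\le12a^2\sqrt{sk}=a^2k/4$. If $g$ is a combination of $\{\phi_i^{\mathbf x}\}_{i\in J}$, then
$$\|g-f_\epsilon\|_{\mathbf x}\ge\Big(\sum_{i\notin J}t_i^2\Big)^{1/2}\ge\|f_\epsilon\|_{\mathbf x}-\frac{a\sqrt k}2.$$
Now apply (18) to $g-f_\epsilon$ and to $f_\epsilon$, using $\|f_\epsilon\|_\rho=a\sqrt k$ and $\|f_\epsilon\|_K\le M/2$. For $\|g\|_K\le B$ this gives
$$\|g-f_\epsilon\|_\rho\ge\frac{a\sqrt k}2-\eta(B+M)\ge\frac{a\sqrt k}4=c\,s^{-\frac{\omega-1}2}.$$

(c) Take $k=\lceil m^{1/\omega'}\rceil$, and now put $a=c_2k^{-(\omega'-1)/2}$. For $j\le k$ with $\lambda_j\in\mathcal B_n$, we have $ae_j=L_K^ru$, where by (4) and (10)
$$\|u\|_{r,q}=\mu_n^{\frac1q-\frac12}\,a\,\lambda_j^{-r-\frac12}\le Ca\,k^{(1-\zeta)(\frac1q-\frac12)+\alpha(r+\frac12)}=Cc_2.$$
So $0,ae_1,\dots,ae_k$ are all admissible when $c_2$ is small.

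Let $\hat f=\sum_ly_lw_l$ be linear. Its risk under $\rho_0$ is $M^2\,\mathbb E\sum_l\|w_l\|_\rho^2$, which we may assume finite. Suppose that its risk under $\rho_{ae_j}$ is at most $a^2/4$ for every $j\le k$. Taking expectations under $\rho_{ae_j}$ and using the Cauchy–Schwarz inequality, we get
$$\frac a2\le\mathbb E\langle\hat f,e_j\rangle_\rho=a\,\mathbb E\sum_le_j(x_l)\langle w_l,e_j\rangle_\rho\le a\sqrt m\Big(\mathbb E\sum_l\langle w_l,e_j\rangle_\rho^2\Big)^{1/2}.$$
The last expectation involves only $\mathbf x$. Squaring and summing over $j\le k$, Bessel's inequality shows that the risk under $\rho_0$ is at least $M^2k/(4m)$. In all cases, therefore,
$$\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho\|_\rho^2\ge\frac14\min\Big\{a^2,\frac{M^2k}m\Big\}\ge c\,m^{-1+1/\omega'}.\qquad\square$$
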